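# How Deep Must a Regression Ensemble Be to Learn One Neuron?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep regression ensembles (DRE) stack $M$ layers, each of which runs ridge regressions on $K$ separate blocks of $P$ random ReLU features. They were proposed as a way around the lower bounds that stop random features from learning a single neuron. We determine how far this works for Gaussian inputs in dimension $d\to\infty$, fixed depth, at least $d$ observations, and centered batch normalization.

If $P^{M-1}\le d^{1-\delta}$, no polynomial number of blocks learns a single ReLU or sigmoid neuron. This remains true if ridge regression is replaced by any other forward training rule. The network faces the approximation barrier of a random feature model in dimension $d/P^{M-1}$.

The threshold is sharp. If $P=\lceil d^\alpha\rceil$ with $1/\alpha$ not an integer, and $(M-1)\alpha>1$, then DRE with suitable penalties learns the neuron from a number of observations nearly linear in $\max(d,P)$. The least depth that works at polynomial width is therefore exactly $1+\lceil 1/\alpha\rceil$.

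***Keywords*** Random features · Ensembles · Depth separation · Single-index models

## 1 Introduction

Random feature regression [2] replaces gradient descent with a random draw and a linear solve. This convenience has a price. With polynomially many features in dimension $d$, the method captures only a low-degree polynomial part of the target, so it cannot learn even one ReLU neuron [3, 4].

Didisheim, Kelly and Malamud [1] respond with deep regression ensembles. A DRE layer fits many small random feature regressions to the labels, normalizes their predictions, and passes them on as the inputs of the next layer. In their single-neuron simulations, DRE matches or beats networks trained by gradient descent. The known lower bounds do not apply, because every layer after the first has features that depend on the labels. The theory in [1] covers linear ensembles, and leaves open whether stacking removes the barrier.

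In this paper we show that each additional layer divides the dimension in the barrier by the block size $P$, and can do no more. We work with Gaussian inputs, fixed depth $M$, and $n\ge d$ observations that are reused by every layer. Predictions are centered as well as scaled. There are three main results.

First, suppose that $d/P^{M-1}$ is at least a small power of $d$. Then fitting the degree-$r$ part of a single neuron takes about $(d/P^{M-1})^r$ neurons per layer. The bound holds for every linear readout of the last layer, with no restriction on its weights. It even holds if the block coefficients are chosen by an oracle that knows the target, provided the oracle does not see the random weights of later layers.

Second, for polynomially growing blocks, and with width and sample size slightly above $d$ and the width respectively, the hidden layers produced by ordinary ridge regression attain this exponent. In this regime no other forward training rule improves it.

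Third, once $P^{M-1}$ exceeds $d$ by a power of $d$, the barrier disappears, with borderline block sizes left aside. DRE with explicit penalties is then consistent. For $P<d$, one extra layer takes the required width from superpolynomial to nearly linear in $d$.

We also prove the lower bound for the uncentered algorithm of [1], when the labels are demeaned, the penalties are bounded and the blocks grow polynomially.

## 2 Related Literature

Our lower bound extends a literature on features drawn without regard to the target. Yehudai and Shamir [3] show that such features need very large width or very large weights to approximate a neuron. Dimension arguments remove the restriction on the weights [5, 6]. Ghorbani, Mei, Misiakiewicz and Montanari [4] find the exact staircase: $d^r$ features buy degree $r$. Deep networks with untrained hidden layers are analyzed in [7].

We take from [4] the plan of bounding the correlations with the target and the feature Gram matrix separately. Their estimates use rotation invariance, which training destroys. Dimension arguments also fail here, since each DRE layer has enough trained coefficients to encode the target.

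A spike in the input covariance that is aligned with the target is known to help random features [8, 9], and [8] expresses this through an effective dimension. One gradient step can create a similar spike in the weights [10, 11]. We show that ensembling creates one too, and we find the largest rate at which it can grow.

Several papers obtain positive results by training layers in sequence. Estimating an index by linear regression and then fitting the link goes back to Brillinger [12], and [13, 14] develop related two-stage schemes for three-layer networks. Neural low-degree filtering [15] alternates random lifts with supervised spectral projections. Those projections act on a whole layer, so our lower bound does not cover them. Ren, Wang and Lee [16] give an algorithmic separation between constant and logarithmic depth. Our separation is specific to DRE, but it holds between consecutive depths and for a single neuron.

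Finally, [17, 18] establish limits on one-layer averages of random feature models. Depth lower bounds for networks of purely linear regressions appear in [19, 20].

## 3 The Architecture

### 3.1 One Layer

We follow Section 3.1 of [1]. Let $\sigma$ be the ReLU, let $N=KP$, and write $E_n$, $\operatorname{Var}_n$, $\operatorname{Cov}_n$ for training sample moments. Start from $\Phi_0(x)=x/\sqrt d$. Layer $m=1,\dots,M$ draws independent neurons

$$z_{k,p}(x)=\sigma\big(\omega_{k,p}^\top\Phi_{m-1}(x)+b_{k,p}\big),\qquad \omega_{k,p}\sim N(0,\gamma_kI),\quad b_{k,p}\sim U(-a,a),$$

for $k\le K$ and $p\le P$. Let $z_k=(z_{k,p})_p$, $S_k=\operatorname{Cov}_n(z_k)$ and $c_k=\operatorname{Cov}_n(z_k,y)$. For deterministic penalties $0<\lambda_1\le\dots\le\lambda_L$, set

$$\hat\beta_{k,l}=(\lambda_lI+S_k)^{-1}c_k. \tag{1}$$

The normalized predictions form the next representation:

$$\beta_{k,l}=\frac{\hat\beta_{k,l}}{(\hat\beta_{k,l}^\top S_k\hat\beta_{k,l})^{1/2}},\qquad \phi_{k,l}=\beta_{k,l}^\top(z_k-E_nz_k),\qquad \Phi_m=\frac{(\phi_{k,l})_{k,l}}{\sqrt{KL}}. \tag{2}$$

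A zero $\hat\beta_{k,l}$ is replaced by a fixed unit vector, and a prediction with zero sample variance is set to zero. The output $\hat f$ is the ridge regression of $y$ on the $\phi_{k,l}$ of layer $M$, with an intercept and penalty $\lambda_*$.

### 3.2 Comments

We depart from [1] in one respect: regressions have an intercept and predictions are centered. Proposition 4 treats the uncentered version.

Call a network *forward-trained* if (1) is replaced by any rule for choosing nonzero vectors $\hat\beta_{k,l}$ that does not use the random weights of later layers. The rule may use the data, the true target, and all weights drawn so far.

Let $\mathcal F$ be the span of the constant function and the $N$ neurons of layer $M$. It contains $\hat f$, however the last regressions are tuned.

## 4 Theoretical Results

### 4.1 Data and Risk

**Assumption 1** *The data are $n\ge d$ independent copies of $(x,y)$, where*

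$$x\sim\mu=N(0,I_d),\qquad y=g(t)+\varepsilon,\qquad t=\theta^\top x .$$

*Here $\theta$ is a unit vector, $Eg(t)^2<\infty$, and $\varepsilon\sim N(0,v_\varepsilon)$ is independent of $x$. As $d\to\infty$, the quantities $g$, $v_\varepsilon\ge0$, $a>0$, $M$ and $L$ are fixed. The $\gamma_k$ lie in a fixed compact subset of $(0,\infty)$, and $N$ is at most polynomial in $d$.*

The upper bounds need more.

**Assumption 2** *The link $g$ is Lipschitz and $g_1=E[tg(t)]\ne0$. For fixed $\alpha,\delta>0$, we have $P=\lceil d^\alpha\rceil$, $N\ge d^{1+\delta}$ and $n\ge d^\delta N$.*

Both links used in [1], ReLU and sigmoid, qualify. Define

$$Risk(f)=E_x\big(f(x)-g(t)\big)^2,\qquad d_m=d/P^m .$$

We write $h_{>r}$ for the component of $h\in L^2(\mu)$ orthogonal to polynomials of degree at most $r$. "With high probability" (w.h.p.) means with probability tending to one over the data and the random weights.

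### 4.2 Main Results

#### 4.2.1 Below the Critical Depth

**Proposition 1 (Barrier for Forward Training)** *Let Assumption 1 hold, with $N\ge d/2$ and $P^{M-1}\le d^{1-\delta}$ for a fixed $\delta>0$. Consider any forward-trained network.*

*(a) If $r$ is a fixed integer and $N\le d^{-\delta}d_{M-1}^{\,r+1}$, then*

$$\inf_{f\in\mathcal F}Risk(f)\ \ge\ \|g_{>r}\|^2-o_P(1).$$

*(b) There is a constant $D$ such that, whatever the labels, every deterministic sequence of targets $f_*$ bounded in $L^2(\mu)$ satisfies*

$$\inf_{f\in\mathcal F}\|f-f_*\|^2\ \ge\ \|(f_*)_{>D}\|^2-o_P(1).$$

For $M=1$, part (a) is the familiar barrier of [4]. For bounded $P$, it says that no fixed depth improves the exponent of that barrier at all. The next result shows that the exponent in (a) is exact.

**Proposition 2 (Ridge Regression Attains the Barrier)** *Let Assumptions 1 and 2 hold with $(M-1)\alpha<1$, and train by (1) with any penalties. If $r$ is a fixed integer and $N\ge d^{\delta}d_{M-1}^{\,r}$, then*

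$$\inf_{f\in\mathcal F}Risk(f)\ \le\ \|g_{>r}\|^2+o_P(1).$$

Proposition 2 concerns the best readout of the last layer. The following one concerns the actual DRE output.

#### 4.2.2 At and Above the Critical Depth

**Proposition 3 (Consistency)** *Let Assumptions 1 and 2 hold, with $1/\alpha$ not an integer and $(M-1)\alpha>1$. Suppose that $P/\log d\le\lambda_1=o(P)$ and $K/\log d\le\lambda_*=o(K)$. Then $Risk(\hat f)\to0$ in probability.*

**Corollary 1 (Critical Depth)** *Let Assumption 1 hold, with $g$ Lipschitz, not affine, and $g_1\neq0$. Let $P=\lceil d^\alpha\rceil$, where $\alpha>0$ and $1/\alpha$ is not an integer, and put $M_*=1+\lceil1/\alpha\rceil$.*

*(a) If $M<M_*$, the risk of every forward-trained network is w.h.p. bounded away from zero, for every polynomial $K$ and every $n\ge d$.*

*(b) If $M\ge M_*$, then for every $\delta>0$, DRE is consistent with $K=\lceil d^{1+\delta}/P\rceil$, $n=\lceil d^\delta KP\rceil$, and the penalties of Proposition 3.*

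As an illustration, take $P=d^{0.3}$. At depths $1,2,3,4$, fitting a high degree $r$ takes about $d^r$, $d^{0.7r}$, $d^{0.4r}$ and $d^{0.1r}$ neurons per layer. At depth $5$, width $d^{1+\delta}$ fits all degrees at once.

The simulations in [1] use $P=100$ and $d=50$. Our results are asymptotic, but they suggest that this lies in the most favorable regime, $P>d$, where $M_*=2$.

#### 4.2.3 The Uncentered Algorithm

**Proposition 4 (No Centering)** *Demean the labels and run DRE as in Section 3.1 of [1], without intercepts and with uncentered normalization. Suppose that $g_1\ne0$, the penalties $\lambda_l$ are bounded, and $P\ge d^\alpha$ for some $\alpha>0$. Under the hypotheses of Proposition 1(a), its conclusion holds for this network too.*

### 4.3 The Mechanism

The map $\Phi_0$ has norm about one and squared Lipschitz constant $1/d$. The neurons in a block are nearly uncorrelated, so normalization keeps $\beta_{k,l}$ bounded. A layer can therefore multiply the squared Lipschitz constant by at most order $P$.

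It follows that the input to layer $M$ barely changes when $t$ is stretched by a factor $T\ll\sqrt{d_{M-1}}$. We show that on this whole range each last-layer neuron responds to $t$, on average, like a polynomial of bounded degree. A polynomial that stays bounded on a range of length $T$ has degree-$r$ coefficient $O(T^{-r})$. This gives the lower bound.

For the upper bounds, ridge regression weights each neuron according to its covariance with the label. The components of the $P$ neurons along $\theta$ then add coherently, while the other components do not. The full factor $P$ is gained, and only in the direction $\theta$.

## 5 Conclusions

On Gaussian data and at fixed depth, DRE does learn features, at a rate of one factor of $P$ per layer. Whether polynomial width suffices for a single neuron is decided by comparing $P^{M-1}$ with $d$. We have not treated depth that grows with $d$, the borderline case of integer $1/\alpha$, or upper bounds without centering.

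## A Proofs

**Conventions.** Constants $C$, and those hidden in $\lesssim$, depend only on fixed quantities. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\pi$ for the $L^2(\pi)$ norm, and $\|\cdot\|$ for the operator norm of a matrix. Norms and inner products of functions without a subscript refer to $\mu$. The empirical law of the inputs is $\mu_n$. The index $j\le N$ runs over the neurons of a layer.

Since $\sigma$ is homogeneous, we may take $\gamma_k=1$. This changes the bias range and the penalties of block $k$ by bounded factors, which affects nothing below.

We use Gaussian concentration, Bernstein's inequality, net arguments and norm bounds for Gaussian matrices [21]. We also use the Gaussian Poincaré inequality $\|F-EF\|_{L^q}\le C_q\|\nabla F\|_{L^q}$, with $C_2=1$ [22].

Let $G$ be standard normal with density $p_G$, and let $H_r$ be the orthonormal Hermite polynomials. For unit vectors $e,e'$ and a standard Gaussian vector $\omega$,

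$$E[H_r(\omega^\top e)F(\omega^\top e')]=(e^\top e')^r\,E[H_r(G)F(G)]. \tag{3}$$

Put $\sigma_r(b)=E[H_r(G)\sigma(G+b)]$. Integration by parts gives

$$\sigma_1(b)=\Pr(G+b>0),\qquad \sigma_r(b)=\frac{H_{r-2}(-b)\,p_G(b)}{\sqrt{r(r-1)}}\quad(r\ge2). \tag{4}$$

When $N\ge d/2$, every layer's weight matrix has norm $O(\sqrt N)$ w.h.p. Hence (2) gives

$$\operatorname{Lip}(\Phi_{m-1}\mapsto\Phi_m)\lesssim\sqrt P\,\max_{k,l}|\beta_{k,l}|. \tag{5}$$

For a representation $\Phi$, let $U=\Phi/|\Phi|$, taken to be any unit vector where $\Phi=0$. Define

$$\Delta_\pi(\Phi)=\sup_{|u|=1}\|u^\top\Phi\|_\pi+\big\||\Phi|-1\big\|_\pi,\qquad \Delta(\Phi)=\max_{\pi\in\{\mu,\mu_n\}}\Delta_\pi(\Phi).$$

Since $n\ge d$, w.h.p. $\Delta(\Phi_0)\lesssim d^{-1/2}$.

When analyzing a layer we condition on the data and on all earlier layers. The new weights are independent of both, so reusing the data causes no difficulty.

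### A.1 Proof of Proposition 1

**Lemma 1** *Let $\Delta_\pi(\Phi)\le\Delta$ and $z=\sigma(W\Phi+b)$, where $W$ is a standard Gaussian matrix with $J$ rows and $b$ is fixed. Let $Z=\sigma(\zeta+b)$ with $\zeta\sim N(0,I_J)$. For any 1-Lipschitz $F$, with probability at least $1-4e^{-\tau^2/2}$, both*

$$|E_\pi F(z)-EF(Z)|\qquad\text{and}\qquad\big|\,\|F(z)-EF(Z)\|_\pi-\operatorname{sd}F(Z)\,\big|$$

*are at most $\Delta(\sqrt J+1+\tau)$.*

**Proof of Lemma 1.** The map $W\mapsto z$ is $\Delta$-Lipschitz from the Frobenius norm to $L^2(\pi)$. So $X_1=E_\pi F(z)$ and $X_2=\|F(z)-EF(Z)\|_\pi$ are $\Delta$-Lipschitz in $W$.

For every $x$, the vector $z^0(x)=\sigma(WU(x)+b)$ has the law of $Z$. Also $E\|z-z^0\|_\pi^2\le J\Delta^2$. Thus $EX_1$ is within $\Delta\sqrt J$ of $EF(Z)$, and $(EX_2^2)^{1/2}$ is within $\Delta\sqrt J$ of $\operatorname{sd}F(Z)$. The Poincaré inequality gives $|EX_2-(EX_2^2)^{1/2}|\le\Delta$. Gaussian concentration finishes the proof. $\square$

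**Lemma 2** *Let $N\ge d/2$ and $d_m\ge d^\delta$. In any forward-trained network, w.h.p., layer $m$ satisfies*

$$\max_{k,l}|\beta_{k,l}|\lesssim1,\qquad \operatorname{Lip}(\Phi_m)\lesssim d_m^{-1/2},\qquad \Delta(\Phi_m)\lesssim d_m^{-1/2}(\log d)^{m/2}.$$

**Proof of Lemma 2.** We use induction on $m$. Let $\Delta=\Delta(\Phi_{m-1})$, condition on the biases, and put $\tilde z=z-EZ$. The matrices $V_k=\operatorname{Cov}(Z_k)$ are diagonal, with entries in $[v_0,1]$ for a constant $v_0>0$. All estimates below hold for both $\pi=\mu$ and $\pi=\mu_n$.

*Blocks.* Apply Lemma 1 to each block, with $F$ ranging over a $1/4$-net of unit linear forms and $\tau=C\sqrt{P+\log d}$. With $\epsilon=\Delta\sqrt{P+\log d}$, w.h.p. for all $k$,

$$|E_\pi\tilde z_k|\lesssim \epsilon,\qquad \|E_\pi\tilde z_k\tilde z_k^\top-V_k\|+\|S_k-V_k\|\lesssim \epsilon+\epsilon^2. \tag{6}$$

This estimate does not require $\epsilon$ to be small. Here $\epsilon\to0$ by induction, so $|\beta_{k,l}|\le B:=(2/v_0)^{1/2}$. The Lipschitz bound follows from (5).

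*Linear forms.* The same net argument, applied to all $N$ neurons together, gives $\sup_{|v|=1}\|v^\top\tilde z\|_\pi\lesssim1+\Delta\sqrt N$. Write $\Phi_m=\mathcal B(\tilde z-E_n\tilde z)$, where $\mathcal B$ is block diagonal and $\|\mathcal B\|\le B/\sqrt K$. Then

$$\sup_{|u|=1}\|u^\top\Phi_m\|_\pi\lesssim K^{-1/2}+\Delta\sqrt P.$$

*The norm.* Let each $\beta_{k,l}$ range over a $1/d$-net of the ball of radius $B$. This yields $\exp(O(N\log d))$ matrices $\mathcal B'$. Each function $F(z)=|\mathcal B'(z-EZ)|$ is $B/\sqrt K$-Lipschitz, so $\operatorname{sd}F(Z)\le B/\sqrt K$. By Lemma 1, simultaneously for all of them,

$$\|F(z)-EF(Z)\|_\pi\lesssim K^{-1/2}+\Delta\sqrt{P\log d}.$$

By (6), moving from the nearest $\mathcal B'$ to $\mathcal B$ costs $O(\sqrt P/d)$, and subtracting $\mathcal BE_n\tilde z$ costs $O(\epsilon)$.

So $|\Phi_m|$ is close to one and the same constant under both measures. Since $\|\Phi_m\|_{\mu_n}=1$, that constant is equally close to $1$. Finally, $1/K=P/N\le2/d_1$, which completes the induction. $\square$

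The next two lemmas use only the following consequence of Lemma 2, together with $d_{M-1}\ge d^\delta$. For some $\kappa_0>0$, w.h.p. for all $m<M$,

$$\max|\beta_{k,l}|\lesssim1,\qquad \operatorname{Lip}(\Phi_m)\lesssim d_m^{-1/2},\qquad\Delta(\Phi_m)\le d^{-\kappa_0}. \tag{7}$$

In their statements, $z_j$ denotes a neuron of layer $M$.

**Lemma 3** *Assume (7), and let $h$ be a deterministic function with $\|h\|=1$.*

*(a) For every $A$ there is a $D$ such that, if $h=h_{>D}$, then w.h.p. $\sum_j\langle h,z_j\rangle^2\le d^{-A}$.*

*(b) If $h$ depends only on $t$ and $h=h_{>r}$, then for every $\eta>0$, w.h.p. $\sum_j\langle h,z_j\rangle^2\le d^\eta Nd_{M-1}^{-r-1}$.*

**Proof of Lemma 3.** Fix $0<\kappa\le\min(\kappa_0,\delta/2)$ and a deterministic $T$ with $1\le T\le d^{-\kappa}\sqrt{d_{M-1}}$. Let $\nu$ be the law of $x+(T-1)(\theta^\top x)\theta$ for $x\sim\mu$.

*Step 1: stretching preserves concentration.* Stretching moves $\Phi_m(x)$ by at most $Cd^{-\kappa}|\theta^\top x|$. By (7) and Gaussian concentration, $|\Phi_m|-1$ and every unit linear form in $\Phi_m$ therefore have $L^q(\nu)$ norm at most $C_qd^{-\kappa}$.

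Let $\Gamma_m(x,x')$ be the $2\times2$ Gram matrix of $\Phi_m(x)$ and $\Phi_m(x')$. Conditioning on $x'$ to treat the off-diagonal entry, we get

$$\|\Gamma_m-I\|_{L^q(\nu\otimes\nu)}\le C_qd^{-\kappa}\qquad(m<M). \tag{8}$$

*Step 2: the degree is bounded.* Call a random family of functions *tame* if for all $J$ and $A$ there is a $D$ with the following property. For each deterministic unit $h\in L^2(\nu)$ that is $\nu$-orthogonal to polynomials of degree at most $D$, w.h.p. every product $\Pi$ of at most $J$ members of the family satisfies $|\langle h,\Pi\rangle_\nu|\le d^{-A}$. Repeated factors are allowed.

The coordinates of $\Phi_0$ are tame, with $D=J$. Suppose those of $\Phi_{m-1}$ are tame, and let $\Pi$ be a product of at most $J$ neurons of layer $m$. Averaging over their weights gives

$$E\langle h,\Pi\rangle_\nu^2=\iint h(x)h(x')\,Q\big(\Gamma_{m-1}(x,x')\big)\,d\nu\,d\nu .$$

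Here $Q(\Gamma)$ is the expectation of a product of shifted ReLUs of independent $N(0,\Gamma)$ pairs.

Differentiating the Gaussian density shows that $Q$ is smooth near $I$, with derivative bounds uniform in the biases. Also $|Q(\Gamma)|\lesssim(1+\|\Gamma\|)^J$. So for each integer $R\ge J$, the Taylor polynomial $Q_R$ of degree $R-1$ at $I$ satisfies

$$|Q(\Gamma)-Q_R(\Gamma)|\le C_R\|\Gamma-I\|^R\qquad\text{for all }\Gamma\succeq0 .$$

By (8) and Cauchy–Schwarz, the remainder contributes $O(d^{-\kappa R})$.

The function $Q_R(\Gamma_{m-1}(x,x'))$ is a sum of $d^{O(R)}$ terms. Each is a bounded multiple of a monomial in $\Phi_{m-1}(x)$ times a monomial in $\Phi_{m-1}(x')$, both of degree at most $2R$. By the induction hypothesis, its contribution is below any prescribed power of $d$ once $D$ is large.

Choose $R$ first and then $D$. Markov's inequality and a union bound over the at most $(N+1)^J$ products show that the neurons of layer $m$ are tame. For $m<M$, the coordinates of $\Phi_m$ are affine in these neurons with polynomially bounded coefficients, so they are tame too. Thus the neurons of layer $M$ are tame. Taking $T=1$ proves (a).

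*Step 3: the exponent.* Take $T=d^{-\kappa}\sqrt{d_{M-1}}$ and $\tilde h=h\,d\mu/d\nu$. Then $\langle h,z_j\rangle=\langle\tilde h,z_j\rangle_\nu$. Since $d\mu/d\nu\le T$, we have $\|\tilde h\|_\nu^2\le T$.

Split $\tilde h$ in $L^2(\nu)$ into its projection on polynomials of degree at most $D$ and a remainder. By Step 2, the remainder contributes less than any prescribed power of $d$ when $D$ is large.

The projection has coefficients $E_\mu[h\,H_i(t/T)]$, $i\le D$, in the orthonormal basis $H_i(t/T)$. These are $O(T^{-r-1})$, because $h$ is $\mu$-orthogonal to $1,t,\dots,t^r$. Moreover, $\sum_j\|z_j\|_\nu^2$ has conditional mean $O(N)$. Hence $\sum_j\langle h,z_j\rangle^2=O_P(NT^{-2r-2})$. Taking $\kappa$ small proves (b). $\square$

**Lemma 4** *Assume (7). Then w.h.p. $\operatorname{Var}_\mu(\sum_ju_jz_j)\gtrsim|u|^2$ for all $u\in\mathbb R^N$.*

**Proof of Lemma 4.** Let $\Phi=\Phi_{M-1}$, condition on the biases, and fix a large $R$. Consecutive Hermite polynomials have no common zero. By (4), we can therefore choose $r_j\in\{R,R+1\}$ with $|\sigma_{r_j}(b_j)|\ge c_R>0$. Define

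$$\psi_j=\operatorname{sign}\big(\sigma_{r_j}(b_j)\big)\,H_{r_j}(\omega_j^\top U).$$

For $i\ne j$, let $f$ be $\psi_j$ or $z_j-E_\mu z_j$. By independence and (3),

$$E\langle\psi_i,f\rangle^2=\iint\big(U(x)^\top U(x')\big)^{r_i}\,E[f(x)f(x')]\,d\mu\,d\mu\le C_Rd^{-\kappa R}.$$

The last step uses (8) with $T=1$ and $|U-\Phi|=\big||\Phi|-1\big|$. For large $R$, w.h.p. all these inner products are at most $N^{-2}$.

For the diagonal terms, note that $\|e^\top U\|\le\Delta(\Phi)$ for unit $e$. If $F$ is locally Lipschitz with polynomially bounded derivative, the gradient of $\omega\mapsto E_\mu F(\omega^\top U)$ has norm at most $\Delta(\Phi)\|F'(\omega^\top U)\|$. The Poincaré inequality then gives, for $q\ge2$,

$$\|E_\mu F(\omega^\top U)-EF(G)\|_{L^q(\omega)}\le C_qd^{-\kappa_0}.$$

Also $|z_j-\sigma(\omega_j^\top U+b_j)|\le\big||\Phi|-1\big|\,|\omega_j^\top U|$. By Minkowski's inequality, this difference changes $E_\mu[\psi_jz_j]$ and $E_\mu z_j$ by at most $C_qd^{-\kappa_0}$ in $L^q(\omega_j)$. Taking $q$ large, w.h.p. for all $j$,

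$$\|\psi_j\|^2\le2,\qquad\operatorname{Cov}_\mu(\psi_j,z_j)\ge c_R/2.$$

Thus $\psi=\sum_j u_j\psi_j$ satisfies $\|\psi\|\le2|u|$ and $\operatorname{Cov}_\mu(\psi,\sum_j u_jz_j)\ge c_R|u|^2/4$. Cauchy–Schwarz gives the claim. $\square$

To finish the proof of Proposition 1(a), assume $g_{>r}\ne0$ and let $h=g_{>r}(t)/\|g_{>r}\|$. Let $f=u_0+\sum_j u_jz_j$ be the orthogonal projection of $g(t)$ on $\mathcal F$. Lemma 4 gives $|u|\lesssim1$. Lemma 3(b) with $\eta=\delta/2$ then gives $\langle h,f\rangle=o_P(1)$. Hence

$$\|g(t)-f\|\ge\langle h,g(t)-f\rangle=\|g_{>r}\|-o_P(1).$$

Part (b) follows in the same way from Lemma 3(a), since none of the lemmas used the labels. $\square$

### A.2 Recovery of the Index

In this subsection and the next two, Assumptions 1 and 2 hold and training is by (1).

**Lemma 5** *Fix $C_0$ and a deterministic $\ell\in[d^{-C_0},d^{C_0}]$. Given the random weights, consider all $\ell$-Lipschitz functions of the form $f=|\Phi_m|$ or $f=u^\top\Phi_m+u_0t$. Here $u$, $u_0$, and all block coefficients and centering constants range over values bounded by $d^{C_0}$. W.h.p., all such $f$ satisfy*

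$$|E_nf-Ef|+|\operatorname{Cov}_n(f,y)-\operatorname{Cov}(f,y)|\le\ell d^{-\delta/3},\qquad|\operatorname{Var}_nf-\operatorname{Var}f|\le\ell^2d^{-\delta/3}.$$

**Proof of Lemma 5.** The random weights are independent of the data. There are $O(N)$ parameters. Changing them by $\tau$ changes $f(x)$ by at most $d^C(1+|x|)\tau$. It therefore suffices to treat a net of $\exp(O(N\log d))$ members of the class.

For each member, $(f-Ef)/\ell$ and $y-Ey$ have bounded sub-Gaussian norms. Bernstein's inequality and a union bound give normalized errors $O(\sqrt{N\log d/n})$. $\square$

Define the alignment $s_m=|\operatorname{Cov}_n(y,\Phi_m)|^2$. W.h.p. $s_0\ge\operatorname{Cov}_n(y,t)^2/d\gtrsim1/d$.

**Lemma 6** *In layer $m$, let $c_j=\operatorname{Cov}_n(y,z_j)$ and $\Delta=\Delta_{\mu_n}(\Phi_{m-1})$. Given the data and the earlier layers, $c_j$ has sub-Gaussian norm $O(\Delta\operatorname{sd}_ny)$, and*

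$$E[c_j\omega_j]=\tfrac12\operatorname{Cov}_n(y,\Phi_{m-1}). \tag{9}$$

*If $\Delta^2\le s_{m-1}\operatorname{polylog}d$, then w.h.p. $Ps_{m-1}\lesssim|c_k|^2\lesssim P\Delta^2$ for every block $k$.*

**Proof of Lemma 6.** For any fixed bias, $c_j$ is $\Delta\operatorname{sd}_ny$-Lipschitz in $\omega_j$. Its mean is the sample covariance of $y$ with a 1-Lipschitz function of $|\Phi_{m-1}|$, so it is at most $\Delta\operatorname{sd}_ny$ in absolute value. This gives the sub-Gaussian bound.

The preactivation $\omega_j^\top\Phi_{m-1}(x)+b_j$ is positive with probability $1/2$. Gaussian integration by parts then gives (9). By Bessel's inequality, $Ec_j^2\ge s_{m-1}/4$. Bernstein's inequality finishes the proof, since $P\ge d^\alpha$. $\square$

Let $\chi$ be the condition number of $\lambda_lI+S_k$. Then $\operatorname{Cov}_n(y,\phi_{k,l})=\beta_{k,l}^\top c_k\ge|\beta_{k,l}||c_k|/\chi$. Since $\phi_{k,l}$ has unit sample variance, this covariance is at most $\operatorname{sd}_ny$, and $|\beta_{k,l}|^2\ge1/\|S_k\|$. Therefore

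$$\operatorname{Cov}_n(y,\phi_{k,l})\ge\frac{|c_k|}{\chi\|S_k\|^{1/2}},\qquad|\beta_{k,l}|\le\frac{\chi\operatorname{sd}_ny}{|c_k|}. \tag{10}$$

**Lemma 7** *Suppose either that $m\alpha<1$, or that $(m-1)\alpha<1<m\alpha$ and $\lambda_1\ge P/\log d$. Then w.h.p.*

$$\operatorname{Lip}(\Phi_m)^2\lesssim(1+d_m)^{-1}\lesssim s_m .$$

*Moreover, there is a vector $u$ with $|u|^2\lesssim1+d_m$ and $\|u^\top\Phi_m-t\|_\pi=o_P(1)$ for $\pi\in\{\mu,\mu_n\}$.*

**Proof of Lemma 7.** For $m=0$, take $u=\sqrt d\,\theta$. Let $m\ge1$ and use induction.

*Step 1: alignment.* We first note that $\Delta(\Phi_{m-1})^2\lesssim1/d_{m-1}$, with no logarithm. For $m=1$ this was stated above. For $m\ge2$, apply the Poincaré inequality and Lemma 5 to $|\Phi_{m-1}|$ and to unit linear forms in $\Phi_{m-1}$. Under both measures these have variance $O(1/d_{m-1})$, and their two means differ by $O(d_{m-1}^{-1/2})$. The identities $E_n\Phi_{m-1}=0$ and $E_n|\Phi_{m-1}|^2=1$ then locate the means.

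Lemma 6 and (6) now give $|c_k|^2\asymp1/d_m$ and $\|S_k\|\lesssim1+1/d_m$. In both cases of the lemma, (6) also gives

$$\|S_k-V_k\|=o(\lambda_l+v_0), \tag{11}$$

so $\chi\lesssim1$. By (10) and Lemma 2,

$$\operatorname{Cov}_n(y,\phi_{k,l})\gtrsim(1+d_m)^{-1/2},\qquad|\beta_{k,l}|^2\lesssim\min(1,d_m). \tag{12}$$

Together with (5), this proves the first claim.

Now consider the rescaled ensemble average

$$f=\sqrt{1+d_m}\;\frac1K\sum_k\phi_{k,1}.$$

It is a linear form in $\Phi_m$ whose coefficient vector has squared norm $L(1+d_m)$. It is $O(1)$-Lipschitz, with $E_nf=0$ and $\operatorname{Cov}_n(f,y)\gtrsim1$. We show that it is asymptotically a multiple of $t$.

*Step 2: the first-layer coefficients.* In Steps 2 and 3, neurons and coefficients refer to layer 1. Put $\xi_j=\omega_j^\top\theta$. W.h.p., for all $j$, both $|\xi_j|$ and $\big||\omega_j|-\sqrt d\big|$ are $O(\sqrt{\log d})$. Expanding $g$ in Hermite polynomials and using (3) gives

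$$\operatorname{Cov}(y,z_j)=g_1\sigma_1(b_j)\xi_j/\sqrt d+O(\log d/d).$$

The sample covariances differ from these by $O(\sqrt{\log d/n})=o(d^{-1/2})$. Also, w.h.p. $\sum_p\xi_{k,p}^2\ge P/2$ in every block. With (11), this shows that uniformly in $k$ and $l$,

$$\big|\hat\beta_{k,l}/|\hat\beta_{k,l}|-\beta^0_{k,l}\big|=o(1).$$

Here $\beta^0_{k,l}$ is the unit vector in the direction of $g_1(\lambda_lI+V_k)^{-1}(\sigma_1(b_{k,p})\xi_{k,p})_p$. It depends only on the $\xi_j$ and the biases.

*Step 3: $f$ depends essentially only on $t$.* Write $x=t\theta+x^\perp$. Fix $l$, and let $\mathcal J(x)$ be the Jacobian in $x^\perp$ of the vector $K^{-1/2}(\hat\beta_{k,l}^\top z_k/|\hat\beta_{k,l}|)_k$. We claim that

$$E_x\|\mathcal J(x)\|^2=o_P(P/d). \tag{13}$$

Replacing the coefficients by $\beta^0$ changes $\mathcal J$ by $o(1)\sqrt{N/(Kd)}=o(\sqrt{P/d})$ in norm. After this replacement, row $k$ of $\sqrt{Kd}\,\mathcal J$ is

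$$\sum_p\beta_p^0\,\mathbf 1\{\omega_p^\top x/\sqrt d+b_p>0\}\,\omega_p^\perp ,$$

where the index $k$ is suppressed.

Fix $x$ and write $\omega_p^\perp=\zeta_px^\perp/|x^\perp|+\omega_p'$. The $\omega'_p$ are independent of the coefficients and the indicators. They contribute a matrix whose rows are conditionally independent centered Gaussians with covariance at most $I$. Its expected squared norm is $O(K+d)$.

The remaining column has entries $\sum_p\beta_p^0\mathbf 1\{\cdot\}\zeta_p$. Given $\xi$ and $b$, each entry has variance at most one and mean

$$\sum_p\beta^0_p\,p_G\Big(\frac{b_p\sqrt d+\xi_pt}{|x^\perp|}\Big)=\sum_p\beta^0_p\,p_G\Big(\frac{b_p\sqrt d}{|x^\perp|}\Big)+O\Big(\frac{|t|\,(\sum_p\xi_p^2)^{1/2}}{|x^\perp|}\Big).$$

Given the $|\xi_p|$ and $b_p$, the signs of the $\beta_p^0$ are independent and symmetric. So the first sum on the right has second moment at most one. The error term has second moment $O(P/d)$ after averaging over $x$.

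Altogether, the expected squared norm of the modified Jacobian is at most a constant times

$$\frac{K+d+KP/d}{Kd}=\frac Pd\Big(\frac1P+\frac dN+\frac1d\Big).$$

This proves (13).

By (5) and (12), $f$ is a function of $\Phi_1$ with squared Lipschitz constant $O(1+d_1)$. The first-layer coefficients satisfy $|\beta_{k,l}|^2\lesssim\min(1,d_1)$. Summing (13) over $l$ therefore gives $E_x|\nabla_{x^\perp}f|^2\lesssim d_1\cdot o_P(P/d)=o_P(1)$. By the Poincaré inequality, $\|f-E[f\,|\,t]\|=o_P(1)$.

*Step 4: $f$ is essentially linear in $t$.* By (12), $f$ is affine in the neurons of layer $m$, with squared coefficient norm $O(d_m/K)=O(d_{m-1}/N)$. Apply Lemma 3(b) to the first $m$ layers, with $r=1$ and $\eta$ small. For each fixed $i\ge2$, w.h.p.

$$\langle f,H_i(t)\rangle^2\lesssim d^\eta/d_{m-1}\to0.$$

The tail is controlled by $\sum_ii\langle f,H_i(t)\rangle^2\le\operatorname{Lip}(f)^2\lesssim1$. Hence $f=a_0+a_1t+o_P(1)$ in $L^2(\mu)$.

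Lemma 5 gives $a_0=o_P(1)$ and $a_1g_1\gtrsim1$. Take $u^\top\Phi_m=f/a_1$. One more application of Lemma 5 transfers the approximation to $\mu_n$. $\square$

### A.3 Proof of Proposition 2

Let $\Phi=\Phi_{M-1}$ and take $u$ from Lemma 7. The function $u^\top\Phi$ is $O(1)$-Lipschitz, so it approximates $t$ in every $L^q(\mu)$. The same holds for $u^\top U$. Indeed, $|u|\lesssim\sqrt d$, while (8) shows that $|\Phi|\to1$ in every $L^q$ and that $\mu(|\Phi|<1/2)$ decays faster than any power of $d$.

For $1\le i\le r$, define

$$f_i=\frac{|u|^i}N\sum_jH_i\Big(\frac{\omega_j^\top u}{|u|}\Big)\frac{\sigma_i(b_j)}{E\sigma_i(b_j)^2}\,z_j\ \in\ \mathcal F .$$

The denominators are bounded below by (4). By (3), the conditional mean of $f_i(x)$ is $(u^\top U(x))^i\,Q(|\Phi(x)|)$, where $Q$ is $O(1)$-Lipschitz and $Q(1)=1$. This mean approximates $t^i$ in $L^2(\mu)$.

The integrated conditional variance is $O(|u|^{2i}/N)=O(d^{-\delta})$. So $\mathcal F$ approximates every fixed polynomial in $t$ of degree at most $r$, including $g-g_{>r}$. $\square$

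### A.4 Proof of Proposition 3

We need to fit the link without any control on the other directions of the representation.

**Lemma 8** *Fix $R\ge1$, $\eta>0$, and a continuous piecewise linear function $\psi$ with finitely many pieces. In any dimension, and for every $|u|\le R$, there is a weight $A(\omega,b)$ with $EA^4\le C$ such that*

$$\big|E[A\,\sigma(\omega^\top v+b)]-\psi(u^\top v)\big|\le\eta(1+|v|)\qquad\text{for all }v.$$

*The constant $C$ does not depend on $u$ or on the dimension.*

**Proof of Lemma 8.** By linearity, and after enlarging $R$, it suffices to approximate $\sigma(u^\top v+u_0)$ with $|u_0|\le R$.

First let the bias be $\tau G$, with $\tau\le1$ to be chosen. Put $\tilde\omega=(\omega,G)$, $\tilde v=(v,\tau)$ and $\tilde u=(u,u_0/\tau)$. We may assume $\tilde u\neq0$.

By Jackson's theorem, there is a polynomial $\sum_ia_iw^i$ of degree at most $r$ within $C/r$ of $\sigma(w)$ on $[-1,1]$. We can take its only odd term to be $w/2$. Being bounded on $[-1,1]$, it satisfies $\sum_i|a_i|\le C^r$. By (4), $|\sigma_i(0)|\gtrsim(1+i)^{-2}$ for $i=1$ and for even $i$. Define

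$$\tilde A=|\tilde u|\sum_{i:\,a_i\neq0}\frac{a_i}{\sigma_i(0)}H_i\big(\tilde\omega^\top\tilde u/|\tilde u|\big).$$

By (3) and homogeneity, $E[\tilde A\,\sigma(\tilde\omega^\top\tilde v)]$ is within $C|\tilde u||\tilde v|/r$ of $\sigma(\tilde u^\top\tilde v)=\sigma(u^\top v+u_0)$. With $r=\lceil C'R/(\eta\tau)\rceil$, this error is at most $\eta(1+|v|)/2$.

Hypercontractivity gives $\|H_i\|_{L^4}\le3^{i/2}$, so $\|\tilde A\|_{L^4}\le e^{C/\tau}$, where $C$ depends on $R$ and $\eta$. By Hölder's inequality, setting $\tilde A$ to zero on $\{|\tau G|>a\}$ adds an error of at most

$$Ce^{C/\tau-a^2/(4\tau^2)}(1+|v|).$$

For small $\tau$ this is at most $\eta(1+|v|)/2$. Finally, multiply by the ratio of the $N(0,\tau^2)$ density to the uniform density on $(-a,a)$, which is bounded. $\square$

Let $m_0=\lceil1/\alpha\rceil$, so that $m_0<M$.

*Training error.* We claim that for each $m_0<m\le M$ there is a vector $u_m$ with $|u_m|\lesssim1$ and

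$$\operatorname{sd}_n(y-u_m^\top\Phi_m)\le\sqrt{v_\varepsilon}+o_P(1). \tag{14}$$

Fix $\eta>0$. For $m=m_0+1$, take $u$ from Lemma 7 at layer $m_0$, and take $\psi$ within $\eta$ of $g$ in Gaussian $L^2$. For larger $m$, take $u=u_{m-1}$ and let $\psi$ be the identity. In both cases $|u|\lesssim1$ and

$$\operatorname{sd}_n\big(y-\psi(u^\top\Phi_{m-1})\big)\le\sqrt{v_\varepsilon}+\eta+o_P(1).$$

In block $k$, consider the candidate $P^{-1}\sum_pA(\omega_{k,p},b_{k,p})z_{k,p}$, with $A$ from Lemma 8. Since $\|\Phi_{m-1}\|_{\mu_n}\le1$, its conditional mean is within $2\eta$ of $\psi(u^\top\Phi_{m-1})$ in $L^2(\mu_n)$. Its integrated conditional variance is $O(1/P)$, and its expected ridge penalty is $O(\lambda_1/P)=o(1)$.

The ridge fit $\hat\beta_{k,1}^\top z_k$ has a penalized loss no larger than the candidate's. By the triangle and Markov inequalities, the average of the $K$ fits has residual standard deviation at most $\sqrt{v_\varepsilon}+3\eta+o_P(1)$.

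Each fit has sample variance at most $\operatorname{Var}_ny$. So the centered average equals $u_m^\top\Phi_m$ with $|u_m|^2\le L\operatorname{Var}_ny$. This average does not depend on $\eta$, which proves (14).

In the final regression, the candidate $u_M^\top\Phi_M$ has penalty $\lambda_*|u_M|^2/(KL)=o_P(1)$. Hence $\operatorname{Var}_n(y-\hat f)\le v_\varepsilon+o_P(1)$. Also $E_n(y-\hat f)=0$.

*Test error.* By Lemma 7, $s_{m_0}\gtrsim1$ and $\operatorname{Lip}(\Phi_{m_0})\lesssim1$. Let $m>m_0$, and suppose that $1/s_{m-1}$ and $\operatorname{Lip}(\Phi_{m-1})$ are at most $\operatorname{polylog}d$.

Since $\Delta_{\mu_n}(\Phi_{m-1})\le3$, Lemma 6 gives $|c_k|^2\ge P/\operatorname{polylog}d$. W.h.p. we also have

$$\|S_k\|\le\sum_p\|\omega_{k,p}^\top\Phi_{m-1}\|^2_{\mu_n}\lesssim P\log d,$$

so $\chi\lesssim\log^2d$. By (10) and (5), $1/s_m$ and $\operatorname{Lip}(\Phi_m)$ are again at most $\operatorname{polylog}d$.

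The coefficient vector of $\hat f$ on $\Phi_M$ has squared norm at most $KL\operatorname{Var}_ny/\lambda_*\lesssim\log d$. Thus $\operatorname{Lip}(\hat f)\le\operatorname{polylog}d$. Lemma 5 gives $E(y-\hat f)^2\le v_\varepsilon+o_P(1)$. The left side equals $v_\varepsilon+Risk(\hat f)$. $\square$

### A.5 Proof of Corollary 1

Part (b) is a case of Proposition 3.

In part (a) we have $(M-1)\alpha<1$. A Lipschitz function that is not affine is not a polynomial, so $\|g_{>r}\|>0$ for every $r$. If $N\ge d/2$, apply Proposition 1(a) with $r$ large.

If $N<d/2$, the network sees $x$ only through its projection on a uniformly random subspace of dimension $N$. The projection of $\theta$ on that subspace has squared length at most $1/2+o_P(1)$. By (3), the risk is then at least $\operatorname{Var}g(t)/2-o_P(1)$. $\square$

### A.6 Proof of Proposition 4

It suffices to verify (7). With demeaned labels and $\bar z_k=E_nz_k$, the algorithm uses

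$$(\lambda_lI+S_k+\bar z_k\bar z_k^\top)\hat\beta_{k,l}=c_k,\qquad\beta_{k,l}=\frac{\hat\beta_{k,l}}{\|\hat\beta_{k,l}^\top z_k\|_{\mu_n}},\qquad \phi_{k,l}=\beta_{k,l}^\top z_k . \tag{15}$$

For $m\ge1$, write $\Phi_m=\bar\Phi_m+\rho_m\Psi_m$, where $\bar\Phi_m=E_n\Phi_m$ and $\rho_m^2=1-|\bar\Phi_m|^2$. Put $\bar\Phi_0=0$, $\rho_0=1$ and $\Psi_0=\Phi_0$. For $m<M$ we prove by induction the first two bounds in (7), together with

$$|\bar\Phi_m|\le d^{-\alpha/3},\qquad\Delta(\Psi_m)\le d_m^{-1/2}\operatorname{polylog}d,\qquad s_m\gtrsim1/d_m. \tag{16}$$

These imply the third bound in (7). Below we drop the index $m-1$ and write $\Delta=\Delta(\Psi)$.

*Moving the mean into the bias.* Let $e$ be the direction of $\bar\Phi$, taken to be any unit vector if $\bar\Phi=0$. With fresh standard normals $\zeta_j$, put

$$\omega_j'=\omega_j+(\zeta_j-\omega_j^\top e)e,\qquad b_j'=(b_j+\omega_j^\top\bar\Phi)/\rho .$$

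The $\omega'_j$ are standard Gaussian and independent of the $b'_j$. W.h.p. $\max_j|b_j'-b_j|\le d^{-\alpha/4}$. Moreover,

$$\big|z_j-\rho\,\sigma(\omega_j'^\top\Psi+b_j')\big|\le|\zeta_j-\omega_j^\top e|\,|e^\top\Psi|. \tag{17}$$

So Lemma 1 holds for these neurons with $Z=\rho\,\sigma(\zeta'+b')$, where $\zeta'$ is an independent standard Gaussian vector. There is an additional error $O(\Delta\sqrt{J\log d})$, on a single event of high probability.

The proof of Lemma 2 now applies to the centered part $\mathcal B(z-E_nz)$ of $\Phi_m$, with only logarithmic changes. It shows that the spectrum of $S_k$ lies in a fixed compact subset of $(0,\infty)$. Since $\beta_{k,l}^\top S_k\beta_{k,l}\le1$, the first two bounds in (7) follow. It also gives the bound on $\Delta(\Psi_m)$ once we know that $\rho_m\ge1/2$. Finally, (6) gives $\bar z_{k,p}=\sigma_0(b_{k,p})+O(d^{-\kappa})$ for some $\kappa>0$, so $|\bar z_k|\asymp\sqrt P$.

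*The mean stays small.* Fix a block and drop $k$ and $l$. Let $\xi_p$ be the component of $\omega_p$ along $\operatorname{Cov}_n(y,\Phi)$. Identity (9) still holds. By (17) and the proof of Lemma 6, each $c_p$ has sub-Gaussian norm $O(\Delta)$, and $\Delta\le\sqrt s\operatorname{polylog}d$.

Bernstein's inequality and the independence of $\xi$ and $b$ give, w.h.p. in every block and for some $\kappa>0$,

$$\xi^\top c\ge P\sqrt s/4,\qquad|c|\lesssim\sqrt P\Delta,\qquad|\xi|\lesssim\sqrt P,\qquad|\xi^\top\bar z|\le Pd^{-\kappa}.$$

Let $c^\perp$ be the component of $c$ orthogonal to $\bar z$. Then

$$|\xi||c^\perp|\ge\xi^\top c-|\xi^\top\bar z|\,|c|/|\bar z|\gtrsim P\sqrt s .$$

Projecting the first equation of (15) orthogonally to $\bar z$ gives

$$|\hat\beta|\gtrsim|c^\perp|\gtrsim\sqrt{Ps}\ge|c|/\operatorname{polylog}d.$$

The same equation gives $|\bar z|\,|\bar z^\top\hat\beta|\lesssim|c|+|\hat\beta|$. Hence $|\bar z^\top\hat\beta|\le|\hat\beta|P^{-1/2}\operatorname{polylog}d$.

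It follows that $\|\hat\beta^\top z\|_{\mu_n}\asymp|\hat\beta|$ and $|E_n\phi|\le d^{-\alpha/3}$. Finally, $\hat\beta^\top c\ge\hat\beta^\top S\hat\beta\gtrsim|\hat\beta|^2$, so $\operatorname{Cov}_n(y,\phi)\gtrsim|\hat\beta|\gtrsim\sqrt{Ps}$. This proves (16) and completes the induction. $\square$
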